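# Minimax-Optimal Online Conformal Robustness Control under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Conformal Robustness Control (OCRC) tunes a prediction set and a scalar threshold so that the loss of a robust decision rarely exceeds its certificate. It is designed for shifting data, but its convergence theorem for nonconvex models assumes stationarity and gives a rate slower than $T^{-1/8}$. We remove that assumption and determine the optimal rate under drift. For penalty $\kappa$, smoothing width $\sigma$ and total drift $W$, our algorithm has average squared stationarity error

$$O\Big(\kappa^2\Big(\frac{W+\kappa^{-1}}{\sigma T}\Big)^{2/3}+\frac{\kappa^2\log T}{T}\Big).$$

The bound is dimension-free, and the algorithm does not know $W$. When $W\ge\kappa^{-1}$ and the leading term is at most one, a lower bound against all algorithms matches that term up to a constant. Both bounds extend to dependent data. On every sequence, the same algorithm commits at most $\alpha t$ robustness violations in its first $t$ rounds.

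## 1 Introduction

Risk-sensitive applications, such as energy scheduling and inventory planning, need a decision together with a reliable bound on its loss. Conditional robust optimization (CRO) supplies both by minimizing the worst loss over a covariate-dependent prediction set (Chenreddy et al., 2022). This bound can hold even when the set misses the outcome, so controlling its violations directly is less conservative than controlling coverage (Hu et al., 2026).

Anonymous (2026) brought this idea online. Their method, OCRC, adds a threshold $q$ to the certificate and runs gradient descent-ascent on $q$ and the set parameter $\theta$. It controls a smoothed violation frequency on arbitrary data. In a stationary environment, with $\kappa=T^a$, $\sigma=T^{-b}$ and $9a+8b<1$, their Theorem 4 states that the penalized objective $\Phi$ satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\theta_t)\|^2=O\big(T^{-(1-5a-8b)/8}\big).\tag{1}$$

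They leave tighter guarantees for dependent and non-stationary data to future work.

Three obstacles arise. First, the objective need not be strongly concave in $q$ with any uniform modulus, and general methods for such problems reach only $T^{-1/3}$. Second, faster rates rely on gradient estimates with a long memory, which drift corrupts. Third, the stationarity error is unobservable, so a plain doubling trick cannot tune that memory.

We address them in turn. Monotonicity in $q$ bounds the bias of the primal gradient by the dual gradient, so both variables can move on one time scale. Several variance-reduced estimates run in parallel, and a comparison test selects one in each round. Finally, a restart rule uses the short-memory estimates to detect when the current memory is too long.

Our contributions are the following.

1. **Convergence without stationarity.** Theorem 2 applies to every data process. Under the hypotheses of (1), it gives $O(T^{-2(1-2a-b)/3})$, which is $o(T^{-1/2})$ for all admissible $a,b$. It still beats the rate in (1) when the drift grows like $\sqrt T$.
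2. **Optimality.** Theorem 4 matches the dependence on $T$, $W$, $\kappa$, $\sigma$ and the dependence range of the data, with no logarithmic gap.
3. **Robustness with no excess.** Theorem 1 controls actual violations at all times. Theorems 2 and 5 of Anonymous (2026) allow an excess and need an anti-concentration assumption to pass from smoothed to actual violations.

## 2 Related Works

**Online conformal methods.** Adaptive conformal inference gives long-run coverage on arbitrary sequences (Gibbs & Candès, 2021). Liang et al. (2026) obtain minimax training-conditional coverage under drift, up to logarithms. Gui et al. (2026) and Liu (2026) study the cost of enforcing coverage on every sequence, and arXiv:2612.35662 combines risk control with regret bounds for convex losses. We instead learn a nonconvex, high-dimensional parameter. Reverting to a safe action when an error budget runs out is a known device (e.g., Lekeufack et al., 2024), and we use it for Theorem 1.

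**Stochastic minimax optimization.** The bound (1) rests on Lin et al. (2020). General nonconvex-concave problems can be solved with $O(\epsilon^{-6})$ samples (Khan & Xu, 2026), which corresponds to squared error $T^{-1/3}$. This is optimal for zero-respecting methods, even with variance reduction (Song & Xu, 2026). The rate $T^{-2/3}$ is known for a fixed distribution under strong concavity or a Kurdyka–Łojasiewicz condition (Luo et al., 2020; Khan & Xu, 2026). We assume neither.

We borrow the recursive estimator of Cutkosky & Orabona (2019) and a potential of the type used by Yang et al. (2020). Our bias inequality is a minimax analogue of one that Jin et al. (2021) use in distributionally robust optimization.

**Non-stationary optimization and estimation.** Variation budgets and block lower bounds follow Besbes et al. (2015). The closest nonconvex result we know is that of Guan et al. (2024), who obtain the average rate $\sqrt{(1+V)/T}$ for function variation $V$ with one stochastic gradient per round. Our faster rate uses two gradients of each smooth sample and a drift measure that also covers gradients.

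For forecasting a sequence of bounded variation, the exponent $2/3$ is attained up to logarithms by Baby & Wang (2019) and Baby et al. (2021). Our selection test is a form of Lepski's method with scale-dependent thresholds (Lepski et al., 1997). Mazzetto & Upfal (2023) use a related test for learning under drift.

## 3 Drift-Adaptive Robustness Control

### 3.1 Problem Setup

The stream $(X_t,Y_t)_{t\le T}$ is adapted to a filtration $(\mathcal F_t)$ and is otherwise arbitrary. A prediction set $\mathcal U_\theta(x)$ and a loss $\phi$ determine

$$z_\theta(x)=\arg\min_z\max_{y\in\mathcal U_\theta(x)}\phi(y,z),\qquad r_\theta(x)=\max_{y\in\mathcal U_\theta(x)}\phi(y,z_\theta(x)).$$

Write $f_t(\theta)=r_\theta(X_t)$ and $V_t(\theta)=\phi(Y_t,z_\theta(X_t))-r_\theta(X_t)$. In round $t$, the learner picks $(\theta_t,q_t)$ from past data and issues the certificate $f_t(\theta_t)+q_t$. A violation is the event $V_t(\theta_t)>q_t$, and $\alpha\in(0,1)$ is the permitted frequency.

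We keep the OCRC objective. For $\kappa\ge1$, $\sigma\in(0,1]$ and a smoothed indicator $H_\sigma(u)=H(u/\sigma)$, let

$$\mathcal L_t(\theta,q)=f_t(\theta)+\kappa\int_0^q\big(H_\sigma(V_t(\theta)-u)-\alpha\big)\,du,$$

$$\ell_t=\mathbb E[\mathcal L_t\mid\mathcal F_{t-1}],\qquad g_t=\kappa^{-1}\partial_q\ell_t,\qquad \Phi_t(\theta)=\max_{q\ge0}\ell_t(\theta,q).$$

Thus $g_t$ is the conditional smoothed violation probability minus $\alpha$. With $\mathcal N$ denoting a normal cone, the *stationarity error* is

$$s_t=\operatorname{dist}\big(0,\nabla\Phi_t(\theta_t)+\mathcal N_\Theta(\theta_t)\big).$$

It equals $\|\nabla\Phi_t(\theta_t)\|$ at interior points. The cone is needed on the boundary, as a linear objective on an interval shows. The *calibration error* $\chi_t(\theta,q)$ is $|g_t(\theta,q)|$ if $q>0$, and $[g_t(\theta,0)]_+$ if $q=0$.

We measure drift by $W=\mathbb E\sum_{t=0}^{T-1}\omega_t$, where

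$$\omega_0=\frac{\Phi_1(\theta_1)-\ell_1(\theta_1,0)}{\kappa},\qquad \omega_t=\frac1\kappa\sup_{\theta,\,q\ge0}\Big(|\ell_{t+1}-\ell_t|+\sigma\|\nabla\ell_{t+1}-\nabla\ell_t\|\Big).$$

The bound (1) assumes that $\ell_t$ is time-invariant and $g_1(\theta_1,0)\le0$, which gives $W=0$. Lemma 1 bounds $\omega_t$ by the total variation distance between successive conditional laws. For models that are Lipschitz in the data, it also bounds $\omega_t$ by their Wasserstein distance.

### 3.2 Tracking the primal-dual field

Let $B$ and $L$ be the constants in Assumptions 1 and 2 below. Set $\lambda=8L$ and $G=40\kappa L$. The iterate is $w=(\theta,p)\in\mathcal W=\Theta\times[0,\infty)$, and it moves against the field

$$M_t(w)=\big(\nabla_\theta\mathcal L_t(\theta,\lambda p),\ -\lambda\,\partial_q\mathcal L_t(\theta,\lambda p)\big).$$

The learned threshold is $\hat q_t=\lambda p_t$. To deploy it, charge each round

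$$c_t=\max\big\{\mathbf 1\{V_t(\theta_t)>q_t\},\ H_\sigma(V_t(\theta_t)-q_t)\big\}$$

and set

$$q_t=\begin{cases}\hat q_t+\sigma[H^{-1}(1-T^{-1/2})]_+&\text{if }\sum_{j<t}(\alpha-c_j)\ge1,\\ 2B+\sigma[-H^{-1}(\alpha/2)]_+&\text{otherwise.}\end{cases}\tag{2}$$

We call these *regular* and *fallback* rounds. For logistic $H$, the regular offset is at most $\frac\sigma2\log T$.

---

**Algorithm 1: Drift-adaptive OCRC**

**Input:** $\alpha,\kappa,\sigma$, horizon $T\ge3$, initial parameter $\theta_1$, constant $K$.

Open a phase of level $k=k_0:=\lfloor\log_{16}(T/\log T)\rfloor$. Every phase starts from $w=(\theta_1,0)$ and $A^0=\dots=A^k=0$. In round $t$, the $n$-th round of its phase:

1. Observe $X_t$. Deploy $z_{\theta_t}(X_t)$ with threshold (2). Observe $Y_t$.
2. For $i=0,\dots,k$, put $\beta=\max\{16^{-i},1/n\}$ and
$$d_t^i=M_t(w_t)+(1-\beta)\big(d_{t-1}^i-M_t(w_{t-1})\big).$$
3. For $l=0,\dots,k$, find the largest $j\le l$ such that
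$$\|d_t^{i+1}-d_t^i\|\le\rho_{i,l}:=G\,2^l8^{-i}\quad\text{for all }i<j.$$
Set $v_t^l=d_t^j$, and add $\operatorname{dist}(0,v_t^l+\mathcal N_{\mathcal W}(w_t))^2$ to $A^l$.
4. If $A^l>KG^2(16^{-l}n+16^{-k}T)$ for some $l\le k$, raise an *alarm* and open a phase of level $k-1$. Otherwise set
$$w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_kv_t^k),\qquad \eta_k=4^{-k}\sigma/(K\kappa).$$

---

**Remark 1.** A round uses two evaluations of $M_t$, one projection, and $O(\log T)$ vector updates and cone distances. No alarm occurs at level $0$, since $\|M_t\|\le G/4$. In step 4, the allowance $16^{-l}n$ grows with the time spent in the phase. These allowances sum to at most $16^{-l}T$ over all phases, which is why adaptation costs no logarithmic factor.

## 4 Theoretical Results

**Assumption 1.** The set $\Theta\subseteq\mathbb R^d$ is closed and convex, and $|\phi|\le B$. Hence $|f_t|\le B$ and $|V_t|\le2B$.

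**Assumption 2.** For some $L\ge1$ and every observation, $\nabla f_t$ and $\nabla V_t$ are $L$-Lipschitz and have norm at most $L$.

**Assumption 3.** The function $H$ is Lipschitz and strictly increasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$.

These are the regularity conditions of Anonymous (2026). Assumption 2 follows from theirs by the chain rule, and we make explicit the convexity of $\Theta$ on which their projection arguments rely. Throughout, $C$ and $c$ denote positive constants that depend only on $(\alpha,B,L,H)$. The input $K$ is a sufficiently large constant of this kind.

We begin with robustness.

**Theorem 1.** *Under Assumptions 1–3, for every data sequence and every $t\le T$, Algorithm 1 satisfies*

$$\sum_{j\le t}\mathbf 1\{V_j(\theta_j)>q_j\}\le\alpha t,\qquad \sum_{j\le t}H_\sigma(V_j(\theta_j)-q_j)\le\alpha t.$$

This alone could be achieved by falling back in every round. Our main theorem shows that the algorithm learns and that it rarely falls back.

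**Theorem 2.** *Under Assumptions 1–3, for every data process, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\big[s_t^2+\kappa^2\chi_t(\theta_t,\hat q_t)^2\big]\le C\kappa^2\varepsilon_T,\qquad \varepsilon_T=\Big(\frac{W+\kappa^{-1}}{\sigma T}\Big)^{2/3}+\frac{\log T}{T}.$$

*The expected fraction of fallback rounds is at most $C\sqrt{\varepsilon_T}$.*

For $\kappa=T^a$ and $\sigma=T^{-b}$ with $9a+8b<1$, the stationarity rates compare as follows.

| Environment | OCRC | Algorithm 1 |
|---|---|---|
| $W=0$ | $T^{-(1-5a-8b)/8}$ | $T^{-2(1-2a-b)/3}$ |
| $W=T^\gamma$, with $\gamma\ge0$ unknown | not covered | $T^{-2(1-3a-b-\gamma)/3}$ |

**Remark 2.** The proofs use only the stated bounds on $f_t$ and $V_t$. Taking $\kappa=\sigma=1$ and $V_t\equiv H^{-1}(\alpha)$ gives the rate $((1+W)/T)^{2/3}$ for online learning with any bounded, Lipschitz and smooth loss. The loss $\|\theta\|^2/2-\langle\theta,X_t\rangle$ on a ball containing the data corresponds to forecasting a mean of bounded variation. For bounded data and $W\ge1$, we thus obtain the optimal forecasting rate with no logarithmic factor, in any dimension.

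The conditional laws of a mixing process may change quickly while its marginal laws change slowly. The marginal laws are then the natural target. Mark quantities defined from them by $\circ$. With $\mathcal F_j$ trivial for $j\le0$, define the mixing coefficient

$$\psi(\tau)=\sup_t\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(X_t,Y_t\mid\mathcal F_{t-\tau}),\ \mathrm{Law}(X_t,Y_t)\big).$$

**Corollary 3.** *For an integer $1\le\tau\le T/3$, run a separate copy of Algorithm 1 on each residue class of rounds modulo $\tau$. Then Theorem 1 still holds, and*

$$\frac1T\sum_{t=1}^T\mathbb E(s_t^\circ)^2\le C\kappa^2\left[\Big(\frac{\tau(W^\circ+\kappa^{-1})}{\sigma T}+\frac{\psi(\tau)}\sigma\Big)^{2/3}+\frac{\tau\log(T/\tau)}T\right].$$

The matching lower bound places no restriction on computation or data reuse.

**Theorem 4.** *Fix $\alpha$ and $H$. There is a one-dimensional CRO model, satisfying Assumptions 1–2 with $L=1$ and $B=B(\alpha,H)$, with the following property. Let $\kappa\ge4/(1-\alpha)$, $\sigma\in(0,1]$ and $\bar W>0$, and let $\tau\le T$ be positive integers. For every randomized algorithm, even one that knows these parameters, some stream with $\psi(\tau)=0$ and $W^\circ\le\bar W$ gives*

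$$\frac1T\sum_{t=1}^T\mathbb E(s_t^\circ)^2\ge c\min\Big\{1,\ \kappa^2\Big(\frac{\tau\bar W}{\sigma T}\Big)^{2/3}\Big\}.$$

*The total Wasserstein-1 drift of its marginal laws is also at most $\bar W$. For $\tau=1$ its observations are independent, so $s_t^\circ=s_t$ and $W^\circ=W$.*

**Remark 3.** In the setting of Theorem 4, suppose that $\tau\le T/3$, $\kappa\sigma\le(T/\tau)^{1/3}$ and $\kappa^{-1}\le\bar W\le\sigma T/(\tau\kappa^3)$. The logarithmic term is then dominated, and the minimax error is

$$\Theta\Big(\kappa^2\big(\tau\bar W/(\sigma T)\big)^{2/3}\Big).$$

In this range, tracking stationary points of a nonconvex model of any dimension has the same worst-case cost as tracking one scalar threshold.

## 5 Conclusion

We extended the convergence guarantee for OCRC from stationary data to arbitrary processes and raised its limiting exponent from $1/8$ to $2/3$. The new algorithm attains the minimax rate under unknown drift and never exceeds its violation budget.

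Like (1), our theorem concerns stationarity of the penalized objective rather than global optimality. We do not prove optimality for $W<\kappa^{-1}$, and we do not revisit the convex saddle-regret bound of OCRC. The constants are not optimized, and we report no experiments.

## A Proofs

We use the following consequence of the inequalities of Burkholder (1988) and Doob. For martingale differences $D_j$ in a Hilbert space and $p\ge2$,

$$\Big(\mathbb E\max_{m\le n}\Big\|\sum_{j\le m}D_j\Big\|^p\Big)^{2/p}\le C_p\sum_{j\le n}\big(\mathbb E\|D_j\|^p\big)^{2/p},\tag{3}$$

where $C_p$ depends only on $p$. Until $K$ is fixed in Section A.2, the constants $C$ do not depend on $K$.

### A.1 Proof of Theorem 1

Consider the credit $\sum_{j\le t}(\alpha-c_j)$, which starts at zero. A regular round begins with credit at least $1$ and has $c_t\le1$, so it ends with positive credit.

In a fallback round, $V_t\le2B$ gives $V_t(\theta_t)-q_t\le\min\{0,\sigma H^{-1}(\alpha/2)\}$. Hence $c_t\le\alpha/2$, and the credit rises by at least $\alpha/2$. The credit is therefore never negative, which proves both inequalities. ∎

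### A.2 Proof of Theorem 2

Define

$$m_t=\mathbb E[M_t\mid\mathcal F_{t-1}],\qquad R_t(w)=\operatorname{dist}\big(0,m_t(w)+\mathcal N_{\mathcal W}(w)\big),\qquad \Psi_t(w)=2\Phi_t(\theta)-\ell_t(\theta,\lambda p).$$

Write $R_t=R_t(w_t)$ and $\Omega=\sum_{t=0}^{T-1}\omega_t$, so that $\mathbb E\Omega=W$. We will prove

$$\sum_{t\le T}\mathbb ER_t^2\le C\kappa^2T\varepsilon_T.\tag{4}$$

**Lemma 1 (structure).** *There is $S=C\kappa/\sigma$ for which the following hold.*

*(a) $\|M_t\|\le G/4$. The function $\Phi_t$ is differentiable, and $M_t$ and $\nabla\Psi_t$ are $S$-Lipschitz.*

*(b) $\|\nabla\Psi_t(w)-m_t(w)\|\le R_t(w)/4$. Moreover, $s_t\le9R_t/8$ and $\kappa\chi_t(\theta_t,\hat q_t)\le R_t/8$.*

*(c) Uniformly on $\mathcal W$, we have $\|m_{t+1}-m_t\|\le S\omega_t$, $|\Psi_{t+1}-\Psi_t|\le3\kappa\omega_t$ and $\Psi_t\ge-B$. Also, $\Psi_t(\theta_1,0)\le B+3\kappa\Omega$.*

*(d) Changing the law of the observation by $v$ in total variation changes $\ell_t$ and $\nabla\ell_t$ uniformly by at most $C\kappa v$. If $f_t$, $V_t$ and their gradients are $L$-Lipschitz in the observation, then $\omega_t$, for $t\ge1$, is at most $C$ times the Wasserstein-1 distance between successive conditional laws.*

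*Proof.* We omit the index $t$. Differentiation gives

$$\nabla_\theta\mathcal L=\nabla f+\kappa\big(H_\sigma(V)-H_\sigma(V-q)\big)\nabla V,\qquad \partial_q\mathcal L=\kappa\big(H_\sigma(V-q)-\alpha\big).\tag{5}$$

Thus $\|M\|\le10\kappa L=G/4$, and $M$ is $C\kappa/\sigma$-Lipschitz.

The function $g(\theta,\cdot)$ is continuous and decreases strictly to $-\alpha$. So $\ell(\theta,\cdot)$ has the unique maximizer $q^*(\theta)=\min\{q\ge0:g(\theta,q)\le0\}$. Since $V$ is $L$-Lipschitz,

$$g(\theta',q+L\|\theta'-\theta\|)\le g(\theta,q),$$

and hence $q^*$ is $L$-Lipschitz. The difference $\Phi(\theta')-\Phi(\theta)$ lies between the values of $\ell(\theta',q)-\ell(\theta,q)$ at $q=q^*(\theta)$ and at $q=q^*(\theta')$. It follows that $\nabla\Phi(\theta)=\nabla_\theta\ell(\theta,q^*(\theta))$, which is $C\kappa/\sigma$-Lipschitz. This proves (a).

The sign of $H_\sigma(V-q)-H_\sigma(V-q^*)$ does not depend on the observation. Therefore (5) gives

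$$\|\nabla\Phi(\theta)-\nabla_\theta\ell(\theta,q)\|\le\kappa L\,|g(\theta,q)-g(\theta,q^*)|\le\kappa L\,\chi(\theta,q).$$

To check the second inequality, suppose first that $q^*>0$. Then $g(\theta,q^*)=0<g(\theta,0)$, and equality holds. If $q^*=0<q$, use $g(\theta,q)\le g(\theta,0)\le0$. The case $q=q^*=0$ is trivial. Part (b) now follows from $\lambda=8L$ and the identities

$$R(w)^2=\operatorname{dist}(0,\nabla_\theta\ell+\mathcal N_\Theta(\theta))^2+(\lambda\kappa\chi)^2,\qquad \nabla\Psi-m=\big(2(\nabla\Phi-\nabla_\theta\ell),\,0\big).$$

The two drift bounds in (c) follow from the definition of $\omega_t$. The other two follow from $\Psi\ge\Phi\ge\ell(\cdot,0)\ge-B$ and $\Psi_1(\theta_1,0)\le B+2\kappa\omega_0$.

For (d), the integral in $\mathcal L$ is a $1$-Lipschitz function of $V$, because its derivative is $H_\sigma(V)-H_\sigma(V-q)$. Together with (5), this shows that $\mathcal L$ and $\nabla\mathcal L$ vary by at most $C\kappa$ over observations. Under the additional hypothesis, they are Lipschitz in the observation with constants $C\kappa$ and $C\kappa/\sigma$. Integrating against a coupling proves both claims. ∎

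In the next two lemmas, fix the phase of level $k$ and condition on the history before it. Number its rounds $n=1,\dots,\nu$, and note that $\nu$ is a stopping time. Let $\Omega_k$ be the sum of $\omega_t$ over the transitions within the phase. Put

$$J_k=G^216^{-k}T.$$

Since $k\le k_0$, we have $J_k\ge G^2\log T\ge G^2$. Take $K\ge1$ large enough that $S\eta_k\le1/4$ for all $k$.

**Lemma 2 (tracking).** *There is a random variable $Z_k\ge0$ with $\mathbb EZ_k\le CJ_k$ such that, simultaneously for all $l\le k$ and $n\le\nu$,*

$$\sum_{j\le n}\|v_j^l-m_j(w_j)\|^2\le CG^216^{-l}n+CGS4^l\Omega_k+Z_k.$$

*Proof.* **Selection.** Let $e_n^i=d_n^i-m_n(w_n)$. We claim that

$$\|v_n^l-m_n(w_n)\|^2\le G^216^{-l}+196\sum_{i\le l}\rho_{i,l}^2\,\mathbf 1\{\|e_n^i\|>\rho_{i,l}/2\}.\tag{6}$$

If all the indicators vanish, every test in step 3 passes. Then $v_n^l=d_n^l$, and the error is at most $\rho_{l,l}/2=G4^{-l}/2$.

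Otherwise, let $i$ be the first index with a nonzero indicator. We have $i\ge1$ because $\|e_n^0\|\le G/2$. All tests with index below $i-1$ pass, so the selected index is at least $i-1$. The error is then at most

$$\rho_{i-1,l}/2+\sum_{i'\ge i-1}\rho_{i',l}\le14\rho_{i,l}.$$

This proves (6).

**Decomposition.** Set

$$u_n=(M_n-m_n)(w_n),\qquad \zeta_n=u_n-(M_n-m_n)(w_{n-1}),\qquad \delta_n=(m_{n-1}-m_n)(w_{n-1}),$$

with $\zeta_1=\delta_1=0$. Set all three to zero for $n>\nu$. Then $u_n$ and $\zeta_n$ are martingale differences, with $\|u_n\|\le G/2$ and $\|\zeta_n\|\le2S\|w_n-w_{n-1}\|$.

With $\beta=\max\{16^{-i},1/n\}$, step 2 reads

$$e_n^i=\beta u_n+(1-\beta)(e_{n-1}^i+\zeta_n+\delta_n).$$

Hence $e_n^i=N_n^i+Q_n^i+D_n^i$, where the three terms start from zero and obey

$$N_n^i=(1-\beta)N_{n-1}^i+\beta u_n,\quad Q_n^i=(1-\beta)(Q_{n-1}^i+\zeta_n),\quad D_n^i=(1-\beta)(D_{n-1}^i+\delta_n).$$

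Each summand in (6) is at most

$$6\rho_{i,l}\|D_n^i\|+36\|Q_n^i\|^2+\rho_{i,l}^2\mathbf 1\{\|N_n^i\|>\rho_{i,l}/6\}.\tag{7}$$

We bound these three terms separately.

**Drift.** Summing a geometric series gives $\sum_n\|D_n^i\|\le16^iS\Omega_k$. So the first term of (7) contributes at most

$$6GS2^l\Omega_k\sum_{i\le l}2^i\le12GS4^l\Omega_k.$$

**Movement.** For $y\in\mathcal N_{\mathcal W}(w_n)$, we have $w_n=\Pi_{\mathcal W}(w_n+\eta_ky)$. The projection is nonexpansive, so for $n<\nu$,

$$\|w_{n+1}-w_n\|\le\eta_k\operatorname{dist}(0,v_n^k+\mathcal N_{\mathcal W}(w_n)).$$

No alarm occurs before round $\nu$. Therefore $\sum_{n<\nu}\|w_{n+1}-w_n\|^2\le2K\eta_k^2J_k$, which gives $\sum_n\|\zeta_n\|^2\le C16^{-k}J_k$. Orthogonality of martingale differences now yields

$$\mathbb E\sum_{i\le k}\sum_n\|Q_n^i\|^2\le\sum_{i\le k}16^i\,\mathbb E\sum_n\|\zeta_n\|^2\le CJ_k.$$

This double sum does not depend on $l$, and we include a constant multiple of it in $Z_k$.

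**Early noise.** If $n\le16^i$, then $N_n^i$ is the running mean $\bar u_n$. The radii are geometric in $i$, so the third terms of (7) for these indices sum to at most $C\|\bar u_n\|^2$. Since

$$\mathbb E\sum_{n\le T}\|\bar u_n\|^2\le CG^2\log T\le CJ_k,$$

this contribution also goes into $Z_k$.

**Late noise.** Fix $i$ and put $h=16^i$. Define $U_n=(4^i\|N_n^i\|/G)^8$ for $n>h$, and $U_n=0$ otherwise. We show that some $Z^i\ge0$ satisfies

$$\sum_{j\le n}U_j\le Cn+Z^i\ \text{ for all }n,\qquad \mathbb EZ^i\le Ch.\tag{8}$$

For $n>h$, the vector $N_n^i$ is a convex combination of $u_1,\dots,u_n$ with deterministic weights at most $1/h$. By (3) with $p=32$, we get $\mathbb EU_n^4\le C$.

For $n>2h$, write $N_n^i=(1-1/h)^hN_{n-h}^i+N'$, where $N'$ involves only the last $h$ differences. Apply (3) to $N'$ conditionally on $\mathcal F_{n-h}$. Since $2^7e^{-8}<1/2$, we obtain

$$\mathbb E[U_n\mid\mathcal F_{n-h}]\le\tfrac12U_{n-h}+C.$$

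Fix $n_0\in(h,2h]$ and let $n_j=n_0+jh$. Consider the martingale

$$I_m=\sum_{j=1}^m\big(U_{n_j}-\mathbb E[U_{n_j}\mid\mathcal F_{n_{j-1}}]\big).$$

Summing the previous inequality along $(n_j)$ and rearranging gives

$$\sum_{j=0}^mU_{n_j}\le Cm+2U_{n_0}+2\sup_{m'\ge1}[I_{m'}-m']_+.$$

By (3), $\mathbb E\max_{m\le2^r}I_m^4\le C4^r$ for every integer $r\ge0$. Using $[x-m]_+\le x^4/m^3$ on each dyadic range of $m$, the expected supremum is at most $C\sum_r4^r8^{-r}\le C$. Summing over the $h$ choices of $n_0$, each with $m\le n/h$, proves (8).

For $n>h$, the third term of (7) is at most

$$6^8\rho_{i,l}^{-6}\|N_n^i\|^8=6^8G^24^i64^{-l}U_n.$$

By (8), its total over $i\le l$ and the first $n$ rounds is at most

$$CG^216^{-l}n+CG^2\sum_{i\le k}16^{-i}Z^i.$$

The last term has expectation at most $CG^2(k+1)\le CJ_k$. Including it in $Z_k$ completes the proof. ∎

**Lemma 3 (descent).** *Let $\Lambda=\kappa^2(\Omega+\kappa^{-1})/\sigma$. In the phase of level $k$,*

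$$\sum_{n\le\nu}R_n^2\le C(J_k+Z_k)+CK4^k\Lambda.$$

*Proof.* For $n<\nu$, put $\Delta_n=w_{n+1}-w_n$, $P_n=\|\Delta_n\|/\eta_k$ and $\epsilon_n=\|v_n^k-m_n(w_n)\|$. The projection satisfies

$$-v_n^k-\Delta_n/\eta_k\in\mathcal N_{\mathcal W}(w_{n+1}),\qquad \langle v_n^k,\Delta_n\rangle\le-\eta_kP_n^2.$$

The inclusion and Lemma 1 give $R_{n+1}\le\frac54P_n+\epsilon_n+\min\{G,S\omega_n\}$, where $\omega_n$ is the drift of that transition. Since $R_1\le G$,

$$\sum_{n\le\nu}R_n^2\le G^2+4\sum_{n<\nu}(P_n^2+\epsilon_n^2)+4GS\Omega.\tag{9}$$

Smoothness of $\Psi_n$ and Lemma 1(b) give

$$\frac{\Psi_n(w_{n+1})-\Psi_n(w_n)}{\eta_k}\le-P_n^2+\Big(\epsilon_n+\frac{R_n}4\Big)P_n+\frac{P_n^2}8\le-\frac{P_n^2}2+\frac{R_n^2}{16}+2\epsilon_n^2.$$

By Lemma 1(c), $\sum_{n<\nu}(\Psi_n(w_n)-\Psi_n(w_{n+1}))\le2B+6\kappa\Omega$. Consequently,

$$\sum_{n<\nu}P_n^2\le\frac{4B+12\kappa\Omega}{\eta_k}+\frac18\sum_{n\le\nu}R_n^2+4\sum_{n<\nu}\epsilon_n^2.$$

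Substitute this into (9) and move $\frac12\sum R_n^2$ to the left. Then apply Lemma 2 with $l=k$, together with $GS\Omega\le C\Lambda$ and $(1+\kappa\Omega)/\eta_k=K4^k\Lambda$. ∎

**Summing over phases.** Let $\mu=(W+\kappa^{-1})/(\sigma T)$. If $\mu>1$, then (4) follows from $R_t\le G$. Otherwise, let $k^*$ be the largest $k\in\{0,\dots,k_0\}$ with $64^{-k}\ge\mu$. Since $\mathbb E\Lambda=\kappa^2T\mu$,

$$J_{k^*}\le16G^2T\varepsilon_T,\qquad 4^k\,\mathbb E\Lambda\le4^{k-k^*}J_{k^*}=64^{k-k^*}J_k.\tag{10}$$

We also use that $R_n$ and $\operatorname{dist}(0,v_n^l+\mathcal N_{\mathcal W}(w_n))$ differ by at most $\|v_n^l-m_n(w_n)\|$.

*Levels $k>k^*$.* The test in step 4 with $l=k^*$ does not fire before round $\nu$. Lemma 2 and $R_\nu^2\le J_k$ therefore give

$$\sum_{n\le\nu}R_n^2\le CK\big(G^216^{-k^*}\nu+J_k\big)+CGS4^{k^*}\Omega_k+2Z_k.$$

The phase lengths sum to at most $T$, and the $\Omega_k$ sum to at most $\Omega$. Also $\sum_{k>k^*}J_k\le J_{k^*}$. By (10), these phases contribute at most $CKJ_{k^*}$ in expectation.

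*Levels $k\le k^*$.* Let $\pi_k$ be the probability that the phase of level $k$ occurs. If it ends in an alarm with index $l$, then Lemmas 2 and 3 imply

$$KG^216^{-l}\nu+KJ_k<CG^216^{-l}\nu+C(J_k+Z_k)+CK4^k\Lambda.$$

For $K\ge C$, we may drop both terms containing $\nu$. Multiply by the indicator of the alarm, take expectations and divide by $KJ_k$. Using (10), we obtain

$$\pi_{k-1}\le\frac CK\pi_k+C\,64^{k-k^*}.$$

Now fix $K\ge32C$, subject to the earlier requirements. The numbers $y_j=32^j\pi_{k^*-j}$ satisfy $y_0\le1$ and $y_{j+1}\le y_j+32C\,2^{-j}$. They are bounded, so $\pi_k\le C\,32^{k-k^*}$. By Lemma 3 and (10), these phases contribute at most

$$C\sum_{k\le k^*}\big(\pi_kJ_k+4^{k-k^*}J_{k^*}\big)\le CJ_{k^*}\sum_{k\le k^*}2^{k-k^*}\le CJ_{k^*}.$$

This proves (4). Lemma 1(b) then gives the first claim of the theorem.

**Fallback rounds.** Let $F$ be their number and $t^*$ the last one. The credit before round $t^*$ is below $1$. By Section A.1,

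$$\frac\alpha2(F-1)\le1+\sum_{t<t^*,\ t\text{ regular}}(c_t-\alpha).$$

In a regular round, a violation implies $H_\sigma(V_t(\theta_t)-\hat q_t)\ge1-T^{-1/2}$. Since also $q_t\ge\hat q_t$,

$$c_t\le H_\sigma(V_t(\theta_t)-\hat q_t)+T^{-1/2}.$$

The first term on the right has conditional mean at most $\alpha+\chi_t(\theta_t,\hat q_t)$. Whether a round is regular is determined by the past. The centered terms therefore form a martingale, whose expected maximum is at most $2\sqrt T$ by Doob's inequality. Hence

$$\mathbb EF\le C\sqrt T+C\sum_t\mathbb E\chi_t(\theta_t,\hat q_t)\le CT\sqrt{\varepsilon_T},$$

by the first claim and the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Corollary 3

Theorem 1 holds for each copy, and its inequalities add up.

Give each copy the subsampled filtration, so that its law in round $t$ is the conditional law given $\mathcal F_{t-\tau}$. Its horizon is at least $3$ and is within a factor of two of $T/\tau$. Its first law is a marginal law, so its initial drift term is at most $2W^\circ$. By the triangle inequality and Lemma 1(d), its total drift is at most $C(W^\circ+T\psi(\tau)/\tau)$.

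Let $v_t\le1$ be the total variation distance in the definition of $\psi(\tau)$. Lemma 1(b), applied to the marginal law, and Lemma 1(d) give

$$s_t^\circ\le\tfrac98R_t^\circ\le\tfrac98R_t+C\kappa v_t.$$

Moreover, $\mathbb Ev_t^2\le\psi(\tau)\le(\psi(\tau)/\sigma)^{2/3}$. Apply (4) to each copy and sum. ∎

### A.4 Proof of Theorem 4

**The model.** Put $B=2+|H^{-1}(\alpha)|+|H^{-1}((1+\alpha)/2)|$. Take a constant covariate, a single decision, and

$$\mathcal Y=\Theta=[-B,B],\qquad \phi(y,z)=y,\qquad \mathcal U_\theta=[-B,\theta].$$

Then $f_t(\theta)=\theta$ and $V_t(\theta)=Y_t-\theta$. The initial point in the definition of $\omega_0$ is $B$.

For $\epsilon\in(0,1/8]$, let $P_\pm$ be the law on $\{0,\sigma\}$ that gives mass $\frac12\pm\epsilon$ to $\sigma$. With $u=-\theta/\sigma$, write

$$p_\pm(\theta)=\mathbb E_\pm H_\sigma(Y-\theta)=(\tfrac12\pm\epsilon)H(u+1)+(\tfrac12\mp\epsilon)H(u).$$

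By (5) and the formula for $\nabla\Phi$ in the proof of Lemma 1,

$$\Phi_\pm'(\theta)=1-\kappa\,[p_\pm(\theta)-\alpha]_+.$$

At $\theta=B$ we have $p_\pm<\alpha$, so $\Phi_\pm'=1$ and $\omega_0=0$. At $\theta=-B$ we have $p_\pm>(1+\alpha)/2$, so $\Phi_\pm'\le-1$. The normal cone thus reduces the error at neither endpoint, and the stationarity error equals $|\Phi_\pm'|$ throughout $\Theta$.

**Separation.** For every $\theta$,

$$\Phi_+'(\theta)^2+\Phi_-'(\theta)^2\ge c\min\{1,\kappa^2\epsilon^2\}.\tag{11}$$

This is clear if either derivative has absolute value at least $1$. Otherwise,

$$\alpha<p_\pm(\theta)<\alpha+2/\kappa\le(1+\alpha)/2,$$

which confines $u$ to the interval $[H^{-1}(\alpha)-1,\ H^{-1}((1+\alpha)/2)]$. On that interval $H(u+1)-H(u)\ge c$, by continuity and strict monotonicity. Hence $|\Phi_+'-\Phi_-'|\ge2c\kappa\epsilon$, and (11) follows.

**The stream.** For a small constant $c_0\le1/8$, set

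$$\epsilon=c_0\min\{1,(\tau\bar W/(\sigma T))^{1/3}\},\qquad n=\lceil1/(64\epsilon^2)\rceil\le1/(32\epsilon^2).$$

Split time into blocks of $n\tau$ rounds, truncating the last, and give each block a sign. Within a block, draw $n$ independent values from the corresponding law $P_\pm$ and repeat each one $\tau$ times. For every fixed sign sequence, $\psi(\tau)=0$ in the natural filtration.

The marginal law changes at most $T/(n\tau)$ times, each time by Wasserstein distance $2\epsilon\sigma$. Its total Wasserstein drift is therefore at most

$$128\epsilon^3\sigma T/\tau\le128c_0^3\bar W\le\bar W.$$

By Lemma 1(d), a small enough $c_0$ also ensures $W^\circ\le\bar W$.

**Testing.** Draw the signs independently and uniformly. The parameter $\theta_t$ depends on the current sign only through at most $n$ independent draws. Since

$$\mathrm{KL}(P_+\|P_-)=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le11\epsilon^2,$$

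Pinsker's inequality shows that the laws of $\theta_t$ under the two signs are within total variation distance $1/2$. Integrating (11) against the minimum of these two laws gives

$$\mathbb E(s_t^\circ)^2\ge\tfrac c4\min\{1,\kappa^2\epsilon^2\}$$

for every $t$. Average over $t$, and fix a sign sequence whose error is at least the mean over signs. Substituting the value of $\epsilon$ proves the theorem. ∎
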